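\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of Nash Equilibrium Seeking in Strongly Monotone
Networked Games with Intermittent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhai, Yuan
and Su on Nash equilibrium seeking with intermittent communication. The game is
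strongly monotone with Lipschitz partial gradients, and the directed graph is
strongly connected. The proof follows the largest of several weighted errors
and yields one scalar differential inequality. It uses no Lyapunov matrix
equation, no converse Lyapunov theorem and no induction over communication
intervals. If an average communication ratio holds on all time intervals up to
a fixed additive constant, then every positive ratio gives global exponential
stability for gains below an explicit bound. If it holds only on intervals
starting at time zero, small gains give global exponential stability above an
explicit threshold, which depends on neither the edges of the graph nor the
small gain parameter. An example shows that a threshold is needed in the second
case.
\end{abstract}

\noindent\textbf{Keywords:} Nash equilibrium seeking, Networked games,
Intermittent communication, Average communication ratio, Maximum principle

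\section{Introduction}\label{sec1}

In a networked game, a player's payoff may depend on actions that the player
cannot observe. Ye and Hu \cite{YH} dealt with this by letting each player
estimate all actions through leader-following consensus and follow the gradient
of its payoff at the estimate. Zhai, Yuan and Su \cite{ZYS} studied this
strategy on a directed graph whose links fall silent from time to time. Their
main result \cite[Theorem~3]{ZYS} concerns strongly monotone games with
Lipschitz partial gradients on strongly connected graphs. It states that there
is a gain $\epsilon\in(0,\epsilon^*)$ for which the equilibrium is
exponentially stable whenever the average communication ratio (ACR) exceeds a
threshold $\mu_2/(\mu_1+\mu_2)$.

Several related results are known. Averaged conditions on the active time were
used for intermittent control in \cite{WLS}. Feng and Hu \cite{FH} treated a
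different seeking strategy under attacks of limited frequency and duration. The
work closest to \cite{ZYS} is that of He and Huang \cite{HH}, restated in
\cite[Theorem~2 and Remark~4]{Huang}. It proves exponential stability of the
strategy of \cite{YH}, for small gains, over jointly strongly connected
switching graphs with a dwell time. This includes periodic schedules of any
ratio, but not the arbitrarily short intervals that an ACR permits.

The proofs in \cite{ZYS} and \cite{Huang} share a plan. They first import a
solution of a Lyapunov equation for the estimator: a diagonal matrix in
\cite{ZYS}, and a time-varying matrix obtained from a stability theorem for
switched consensus in \cite{Huang}. They add its quadratic form to a Lyapunov
function of the gradient flow, and control the cross terms by a definiteness
test. In \cite{ZYS} a second matrix is needed for the silent intervals, and the
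estimates are joined by recursion.

This paper takes a maximum in place of the sum. Only the largest error has to
be differentiated, and all the other errors are bounded by it. Under the above
assumptions on the game and the graph, the contributions are the following.
\begin{itemize}
\item[1)] Theorem~3 of \cite{ZYS} is proved without either of the lemmas
imported there. All that is needed from the graph is that one linear system is
solvable, which is checked in a few lines.
\item[2)] The graph and the schedule enter through one additive weight. As a
result, the same computation removes the threshold when the ACR holds on all
intervals and the gain is small enough. No dwell time is assumed.
\item[3)] When the ACR holds only from time zero, a threshold independent of
the small gain $\epsilon$ is obtained. The threshold of \cite{ZYS} tends to $1$
as $\epsilon\to0$.
\end{itemize}
The gain bounds are explicit but conservative, and they are not claimed to
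exceed $\epsilon^*$; see Remark~\ref{rk:range}.

The ingredients are classical. Maxima of Lyapunov functions come from
small-gain theory \cite{JMW}, and weighted maximum norms are standard for
positive systems \cite{Rantzer}. Lemma~\ref{lm1} is Taussky's argument
\cite{Taussky}. The function $V_0$ below is the usual one for gradient play
(e.g., see \cite{Huang}). The function $D$ is a version of the bounded timers
used for switched systems with unstable modes \cite{YL}; see also \cite{MM}.
What is offered here is their combination in Lemma~\ref{lm2}.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} proves the
results. Section~\ref{sec4} works out two examples, and Section~\ref{sec5}
concludes.

\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced
matrix norm, and $\one$ is a vector of ones. For an array
$\bz=(z_{ij})\in\mathbb{R}^{N^2}$, we write
$\bz_i=(z_{i1},\dots,z_{iN})^\top$. A dot denotes a time derivative, which need
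only exist almost everywhere (a.e.).

\section{Problem Formulation}\label{sec2}

\subsection{Graph Theory}

There are $N\ge2$ players, who are the nodes of a directed graph $\mathcal{G}$
without self-loops. We have $a_{ij}>0$ if there is an edge from $j$ to $i$, and
$a_{ij}=0$ otherwise. Define a linear map $\cH$ on $\mathbb{R}^{N^2}$ by
\begin{equation}\label{H}
(\cH\bz)_{ij}=\sum_{k=1}^N a_{ik}(z_{ij}-z_{kj})+a_{ij}z_{ij}.
\end{equation}

\begin{assumption}\label{ass1}
$\mathcal{G}$ is strongly connected.
\end{assumption}

\begin{lemma}\label{lm1}
Under Assumption~\ref{ass1}, the equation $\cH\bh=\one$ has a unique solution.
\end{lemma}

\begin{proof}
It suffices to show that $\cH$ is injective. Suppose that $\cH\bz=0$ and
$\bz\ne0$. After a change of sign, the largest entry $m$ of $\bz$ is positive.
Fix $j$ such that $z_{ij}=m$ for some $i$. For every such $i$, all terms in
\eqref{H} are nonnegative, so they vanish. Hence $a_{ij}=0$, and $z_{kj}=m$
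whenever $a_{ik}>0$. By strong connectivity, $z_{ij}=m$ and $a_{ij}=0$ for all
$i$. Then no edge leaves $j$, a contradiction.
\end{proof}

Throughout, $\tau_0=\max_{i,j}|h_{ij}|>0$.

\subsection{Game Theory}

Player $i$ chooses $x_i\in\mathbb{R}$ to maximize a payoff $f_i(\bx)$, where
$\bx=(x_1,\dots,x_N)^\top$. A Nash equilibrium is a profile at which no player
gains by changing only its own action. Write $F_i=\partial f_i/\partial x_i$
and $F=(F_1,\dots,F_N)^\top$.

\begin{assumption}\label{ass2}
Each $F_i$ exists, and there is $\alpha>0$ such that
$|F_i(\bx)-F_i(\bx')|\le\alpha|\bx-\bx'|$ for all $i,\bx,\bx'$.
\end{assumption}

\begin{assumption}\label{ass3}
Each $f_i$ is concave in $x_i$, and there is $\beta>0$ such that
$(\bx-\bx')^\top(F(\bx)-F(\bx'))\le-\beta|\bx-\bx'|^2$ for all $\bx,\bx'$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{ZYS}, except that $f_i\in\mathcal{C}^2$ is
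not required. The map $\bx\mapsto\bx+\frac{\beta}{N\alpha^2}F(\bx)$ multiplies
squared distances by at most $1-\frac{\beta^2}{N\alpha^2}$, so $F$ has a unique
zero $\bx^*$. By concavity, $\bx^*$ is the unique Nash equilibrium.
\end{remark}

\subsection{Intermittent Communication}

A schedule is a sequence $0=t_0<s_0<t_1<s_1<\cdots$ tending to infinity. Let
$\sigma=1$ on the communication intervals $[t_m,s_m)$ and $\sigma=0$ on the
silent intervals $[s_m,t_{m+1})$. The communication time in $[s,t)$ is
$\cM(t,s)=\int_s^t\sigma(u)\,du$.

\begin{definition}\label{dn1}
Let $\vartheta\in(0,1)$ and $T_0\ge0$. The schedule has \emph{ACR $\vartheta$}
with elastic coefficient $T_0$ if
\begin{equation}\label{acr}
\cM(t,s)\ge\vartheta(t-s)-T_0\qquad\text{for all }0\le s\le t.
\end{equation}
It has \emph{ACR $\vartheta$ from the origin} if \eqref{acr} is required only
for $s=0$.
\end{definition}

\begin{remark}
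Definition~2 of \cite{ZYS} asks for \eqref{acr} on all intervals with $T_0=0$.
Read literally, this leaves no room for a silent interval. The text after that
definition allows an elastic coefficient, while the proof of Theorem~3 there
uses only $s=0$. Both readings are treated below. ACR from the origin is the
weakest of these hypotheses.
\end{remark}

\section{Main Results}\label{sec3}

Let $y_{ij}$ be player $i$'s estimate of $x_j$. Given constants $\bar k_i>0$
and a gain $\epsilon>0$, the strategy of \cite{ZYS} is
\begin{equation}\label{sys}
\dot x_i=\epsilon\bar k_iF_i(\by_i),\qquad
\dot y_{ij}=-\sigma(t)\Big(\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})
+a_{ij}(y_{ij}-x_j)\Big).
\end{equation}
The right-hand side is globally Lipschitz in the state, so solutions exist for
all $t\ge0$ and are locally Lipschitz. The errors $e_i=x_i-x_i^*$ and
$z_{ij}=y_{ij}-x_j$ satisfy
\begin{equation}\label{err}
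\dot e_i=\epsilon\bar k_iF_i(\bx+\bz_i),\qquad
\dot z_{ij}=-\sigma(\cH\bz)_{ij}-\dot e_j.
\end{equation}
Put $E=|\be|+|\bz|$. The equilibrium $(\bx^*,\one\otimes\bx^*)$ is globally
exponentially stable if there are $C,\nu>0$ such that
$E(t)\le CE(0)\exp\{-\nu t\}$ along every solution.

Let $k_{\max}$ and $k_{\min}$ be the largest and the smallest $\bar k_i$, and
set
\[
\ell=\alpha k_{\max},\qquad b=\frac{\beta k_{\min}}2,\qquad
\kappa=\frac{3N\ell}{b},\qquad c=\kappa(\ell+b),\qquad
K=\Big(1+\frac b\ell\Big)\max\Big\{\kappa,\sqrt{k_{\max}/k_{\min}}\Big\}.
\]
All the results follow from the next estimate. The free function $D$ in it
records how far communication has fallen behind its average.

\begin{lemma}\label{lm2}
Let Assumptions~\ref{ass1}--\ref{ass3} hold. Let $T\ge0$, let
$D:[0,\infty)\to[0,T]$ be Lipschitz with $\sigma+\dot D\ge0$ a.e., and put
$\tau=\tau_0+T$. Then every solution of \eqref{sys} satisfies, for
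$0\le s\le t$,
\[
E(t)\le KE(s)\exp\Big\{\int_s^t\varphi(u)\,du\Big\},\qquad
\varphi=\max\Big\{-\epsilon b,\ \epsilon c-\frac{\sigma+\dot D}{3\tau}\Big\}.
\]
\end{lemma}

\begin{proof}
Take the weights
\[
w_{ij}(t)=2+\frac{h_{ij}+D(t)}{\tau}\in[1,3].
\]
Since $\cH\bh=\one$ and $(\cH\one)_{ij}=a_{ij}\ge0$, they satisfy
\begin{equation}\label{super}
\dot w_{ij}+\sigma(\cH\bw)_{ij}\ge\frac{\sigma+\dot D}{\tau}.
\end{equation}
Let $V$ be the largest of the $N^2+1$ functions
\[
V_0=\sum_{i=1}^N\frac{k_{\max}}{\bar k_i}\,e_i^2,\qquad
V_{ij}=\Big(\frac{\kappa z_{ij}}{w_{ij}}\Big)^2.
\]
Then $|z_{ij}|\le3\sqrt V/\kappa$. Using also Assumption~\ref{ass2} and
$F(\bx^*)=0$, we get
\begin{equation}\label{bounds}
|\be|\le\sqrt V,\qquad \ell|\bz|\le b\sqrt V,\qquad
|\dot e_j|\le\epsilon\ell|\be+\bz_j|\le\epsilon(\ell+b)\sqrt V.
\end{equation}
The functions $D$, $V_0$, $V_{ij}$ and $V$ are locally Lipschitz, so at almost
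every $t>0$ they are all differentiable. At such a time, $V$ has the same
derivative as any member that attains the maximum, because their difference has
a minimum there. There are two cases.

\emph{Case 1: $V=V_0$.} Assumptions~\ref{ass2} and \ref{ass3}, the
Cauchy--Schwarz inequality, the bound $k_{\max}|\be|^2\ge k_{\min}V_0$ and
\eqref{bounds} give
\[
\tfrac12\dot V=\epsilon k_{\max}\sum_{i=1}^Ne_iF_i(\bx+\bz_i)
\le-\epsilon\beta k_{\max}|\be|^2+\epsilon\ell|\be||\bz|
\le-2\epsilon bV+\epsilon bV=-\epsilon bV.
\]

\emph{Case 2: $V=V_{ij}$.} Put $r=z_{ij}/w_{ij}$, so that $V=\kappa^2r^2$ and
$|\dot e_j|\le\epsilon c|r|$ at this time. By maximality,
$rz_{kj}\le r^2w_{kj}$ for all $k$, with equality for $k=i$. Hence
$r(\cH\bz)_{ij}\ge r^2(\cH\bw)_{ij}$ by \eqref{H}. Now \eqref{err} and
\eqref{super} give
\[
w_{ij}\,r\dot r=-\sigma r(\cH\bz)_{ij}-r^2\dot w_{ij}-r\dot e_j
\le-\frac{\sigma+\dot D}{\tau}\,r^2+\epsilon c\,r^2.
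\]
Since $1\le w_{ij}\le3$ and $\sigma+\dot D\ge0$, it follows that
$\frac12\dot V\le\big(\epsilon c-\frac{\sigma+\dot D}{3\tau}\big)V$.

Thus $\dot V\le2\varphi V$ a.e., and
$V(t)\le V(s)\exp\{2\int_s^t\varphi\}$. Finally, $E\le(1+b/\ell)\sqrt V$ by
\eqref{bounds}, and $\sqrt V\le\max\{\kappa,\sqrt{k_{\max}/k_{\min}}\}\,E$ by
the definition of $V$.
\end{proof}

\subsection{Intermittent Communication with Average Communication Ratio}

When \eqref{acr} holds on all intervals, no threshold on $\vartheta$ is needed.

\begin{theorem}\label{tm1}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and let the schedule have any ACR
$\vartheta\in(0,1)$ with elastic coefficient $T_0$. If
\[
0<\epsilon\le\frac{\vartheta}{3(b+c)(\tau_0+T_0)},
\]
then every solution of \eqref{sys} satisfies
$E(t)\le KE(s)\exp\{-\epsilon b(t-s)\}$ for $0\le s\le t$.
\end{theorem}

\begin{proof}
Let $g(t)=\vartheta t-\cM(t,0)$ and $D(t)=g(t)-\min_{0\le s\le t}g(s)$. Then
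$D$ is Lipschitz, and $0\le D\le T_0$ by \eqref{acr}. The running minimum is
nonincreasing, so $\sigma+\dot D\ge\sigma+\dot g=\vartheta$ a.e. Hence
Lemma~\ref{lm2} applies with $T=T_0$ and $\varphi=-\epsilon b$.
\end{proof}

Periodic and quasi-periodic schedules, the subject of
\cite[Theorems~1 and 2]{ZYS}, are special cases.

\begin{corollary}\label{cy1}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and suppose that
$s_m-t_m\ge\bar\theta>0$ and $t_{m+1}-t_m\le\bar T$ for all $m$. Then
Theorem~\ref{tm1} applies with $\vartheta=\bar\theta/\bar T$ and
$T_0=2\bar\theta$.
\end{corollary}

\begin{proof}
The periods $[t_m,t_{m+1})$ contained in $[s,t)$ have total length at least
$t-s-2\bar T$. Communication occupies at least the fraction $\bar\theta/\bar T$
of each of them.
\end{proof}

\subsection{Intermittent Communication with Average Communication Ratio from
the Origin}

Under the weaker hypothesis, it is enough to take $D=0$.

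\begin{theorem}\label{tm2}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and let the schedule have ACR
$\vartheta$ from the origin with elastic coefficient $T_0$. If
\[
0<\epsilon\le\epsilon_0:=\frac1{3(b+c)\tau_0}\qquad\text{and}\qquad
\vartheta>\frac c{b+c},
\]
then $(\bx^*,\one\otimes\bx^*)$ is globally exponentially stable.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm2} with $D=0$ and $T=0$. Then $\varphi=-\epsilon b$ when
$\sigma=1$ and $\varphi=\epsilon c$ when $\sigma=0$, that is,
$\varphi=\epsilon c-\epsilon(b+c)\sigma$. By \eqref{acr} with $s=0$,
\[
E(t)\le KE(0)\exp\big\{\epsilon(b+c)T_0-\epsilon\big((b+c)\vartheta-c\big)t\big\}.
\qedhere
\]
\end{proof}

It remains to recover the main theorem of \cite{ZYS} in its original form. That
statement involves positive constants $\gamma_3$, $\pi_1$, $\pi_2$,
$q=\lambda_{\min}(Q)$ and $\eta_1\le\eta_2$, which do not depend on $\epsilon$.
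Their values play no role here. They define
\[
\Gamma_1=\begin{pmatrix}\epsilon\gamma_3&-\epsilon\pi_1\\
-\epsilon\pi_1&q-\epsilon\pi_2\end{pmatrix},\qquad
\Gamma_2=\begin{pmatrix}\sqrt\epsilon\,\gamma_3&\epsilon\pi_1\\
\epsilon\pi_1&\epsilon\pi_2\end{pmatrix},\qquad
\epsilon^*=\min\Big\{\frac{\gamma_3q}{\gamma_3\pi_2+\pi_1^2},
\frac{\gamma_3^2\pi_2^2}{\pi_1^4}\Big\},
\]
and the rates $\mu_1=\lambda_{\min}(\Gamma_1)/\eta_2$ and
$\mu_2=\lambda_{\max}(\Gamma_2)/\eta_1$, which are positive for
$\epsilon\in(0,\epsilon^*)$. (Formula (16) of \cite{ZYS} prints
$\lambda_{\min}(\Gamma_1)$ in $\mu_2$, where its preceding line requires
$\lambda_{\max}(\Gamma_2)$. Theorem~\ref{tm1} does not depend on this
correction, since it admits every ratio.)

\begin{theorem}[{\cite[Theorem~3]{ZYS}}]\label{tm3}
Let Assumptions~\ref{ass1}--\ref{ass3} hold. There is
$\epsilon\in(0,\epsilon^*)$ such that $(\bx^*,\one\otimes\bx^*)$ is globally
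exponentially stable for every schedule with ACR
$\vartheta>\frac{\mu_2}{\mu_1+\mu_2}$, even if this ACR holds only from the
origin. Every $\epsilon\in(0,\epsilon^*)$ with
$\epsilon\le\min\{\epsilon_0,b^2/c^2\}$ has this property.
\end{theorem}

\begin{proof}
The upper left entries show that $\lambda_{\min}(\Gamma_1)\le\epsilon\gamma_3$
and $\lambda_{\max}(\Gamma_2)\ge\sqrt\epsilon\,\gamma_3$. Hence
$\mu_2/\mu_1\ge\epsilon^{-1/2}\ge c/b$. So $\vartheta>c/(b+c)$, and
Theorem~\ref{tm2} applies.
\end{proof}

\begin{remark}\label{rk:range}
The theorem of \cite{ZYS} asserts the existence of a gain. Its proof also tests
each individual $\epsilon\in(0,\epsilon^*)$ against a given pair of Lyapunov
functions, and Theorem~\ref{tm2} need not contain every $(\epsilon,\vartheta)$
that passes this test. For completeness we recall that computation of
\cite{ZYS}, which is not used above. One is given $P>0$ and $\bar V$ with
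\[
\cH^\top P+P\cH=Q,\qquad
\nabla\bar V^\top\mathrm{diag}\{\bar k_i\}F(\bx)\le-\gamma_3|\be|^2,\qquad
|\nabla\bar V|\le\gamma_4|\be|,
\]
such that $U=\bar V(\be)+\bz^\top P\bz$ lies between $\eta_1$ and $\eta_2$
times $|\be|^2+|\bz|^2$. One sets $\pi_1=\ell(\gamma_4/2+N\|P\|)$ and
$\pi_2=2\ell\sqrt N\|P\|$. From \eqref{err} and
$|\dot\be|\le\epsilon\ell(\sqrt N|\be|+|\bz|)$, on the domain of $\bar V$,
\[
\dot U\le-\epsilon\gamma_3|\be|^2+2\epsilon\pi_1|\be||\bz|
+(\epsilon\pi_2-\sigma q)|\bz|^2\le\big(\mu_2-(\mu_1+\mu_2)\sigma\big)U.
\]
This integrates as in the proof of Theorem~\ref{tm2}.
\end{remark}

\section{Examples}\label{sec4}

Both examples are computed by hand, and the proofs above do not depend on them.

\subsection{Electrical Energy Consumption Game}

The first game simulated in \cite{ZYS} has five players on a directed cycle,
with payoffs
\[
f_i(\bx)=-(x_i-x_i^q)^2-x_i\Big(0.1\sum_{j=1}^5x_j+5\Big),
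\]
where the $x_i^q$ are constants. Take unit edge weights and $\bar k_i=1$. The
Jacobian of $F$ is $-(2.1I+0.1\,\one\one^\top)$, so we may use $\alpha=2.21$
and $\beta=2.1$, which gives $b+c<104$. For each $j$, the entries $h_{ij}$ are
$5,6,7,8,9$ along the cycle, starting from the successor of $j$. Thus
$\tau_0=9$.

The schedule with communication intervals $[10m,10m+5)$ has ACR $1/2$ with
$T_0=5/2$. Theorem~\ref{tm1} gives global exponential stability for
$0<\epsilon\le10^{-4}$, for this schedule and for every other one with the same
$\vartheta$ and $T_0$. At these gains, the threshold of \cite{ZYS} is at least
$100/101$.

\subsection{A Game That Needs a Threshold}

Let $N=2$, $f_i(\bx)=-x_i^2/2$ and $a_{12}=a_{21}=\bar k_1=\bar k_2=1$. During
communication, $v=(x_1,y_{11},y_{21})^\top$ obeys
\[
\dot v=A_\epsilon v,\qquad
A_\epsilon=\begin{pmatrix}0&-\epsilon&0\\0&-1&1\\1&1&-2\end{pmatrix},\qquad
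\det(\lambda I-A_\epsilon)=\lambda(\lambda^2+3\lambda+1)+\epsilon.
\]
The eigenvalues of $A_0$ are simple, so the spectral projections of
$A_\epsilon$ converge as $\epsilon\to0$. One eigenvalue is
$-\epsilon+O(\epsilon^2)$, and the other two have negative limits. Hence
$\exp\{A_\epsilon/\epsilon\}$ tends to the map
$v\mapsto\exp\{-1\}\,v_1(1,1,1)^\top$.

Let the players communicate for time $1/\epsilon$, stay silent for time
$4/\epsilon$, and repeat. A silent interval replaces $x_1$ by $x_1-4y_{11}$ and
leaves the estimates unchanged. The map over one period therefore tends to
$v\mapsto\exp\{-1\}\,v_1(-3,1,1)^\top$, which has the eigenvalue
$-3\exp\{-1\}<-1$. So \eqref{sys} has unbounded solutions for every
sufficiently small $\epsilon$.

Each of these schedules has ACR $1/5$ from the origin with $T_0=0$. Thus no
bound on the gain secures stability for all such schedules, and
Theorem~\ref{tm2} needs some threshold. Each also has ACR $1/5$ on all
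intervals with $T_0=4/(5\epsilon)$. Thus the order $1/T_0$ of the gain bound in
Theorem~\ref{tm1} cannot be improved in general.

\section{Conclusions}\label{sec5}

For strongly monotone games with Lipschitz partial gradients on strongly
connected graphs, the theorem of \cite{ZYS} follows from the solvability of
$\cH\bh=\one$ and a two-case estimate for the largest weighted error. For small
gains, the same estimate admits every positive ACR that holds on all intervals,
and it gives a threshold independent of $\epsilon$ for an ACR that holds only
from the origin. The best threshold in the latter case is not determined here.

\end{document}
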